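# A large-update interior-point method for $P_*(\kappa)$ linear complementarity problems with a rank-dependent iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $P_*(\kappa)$ linear complementarity problem (LCP) with an $n\times n$ matrix $M$. Suppose that $\kappa$, a point on the central path, and a nonnegative diagonal matrix $\Lambda$ with $\operatorname{rank}(M-\Lambda)\le r$, $r\ge1$, are given. We present a large-update interior-point method (IPM) that needs $O((1+2\kappa)^{5/2}\sqrt r\,L^5\log\frac n\epsilon)$ Newton steps, where $L=\log(2n(1+\kappa))$. The dimension enters only through logarithms, whereas the bound of Li, Zhang and Huang is $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$. If $\Lambda$ is positive definite and $M-\Lambda$ is also a $P_*(\kappa)$ matrix, the rank can be replaced by an effective rank. The bound improves the best known ones whenever $(1+\kappa)^4L^{10}r=o(n)$. It gives no improvement when $r$ is of order $n$.

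**Keywords:** interior-point method, $P_*(\kappa)$ LCPs, large-update method, weighted kernel function, Lewis weights.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1}$$

We assume that $M$ is a $P_*(\kappa)$ matrix for a given $\kappa\ge0$. With $t^+=\max\{t,0\}$, this means

$$\sum_i x_i(Mx)_i+4\kappa\sum_i\big(x_i(Mx)_i\big)^+\ge0\qquad\text{for all }x\in R^n. \tag{2}$$

Kojima et al. [1] introduced this class and analyzed IPMs for it. Kernel functions, developed by Peng et al. [2, 3] and Bai et al. [4], later gave good bounds for large-update methods. Cho [5], Lesaja and Roos [6], and Li, Zhang and Huang [7] applied them to (1). Potra [8] attained the small-update bound in a wide neighborhood. Recently, Ma, Végh and Vladu [9] obtained a square-root dependence on $\kappa$, and E.-Nagy and Végh [10] reduced $\kappa$ by rescaling. Table 1 compares the iteration bounds. All the earlier ones contain at least a factor $\sqrt n$.

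**Table 1.** Order of the factor multiplying $\log\frac n\epsilon$

| method | factor | references |
|---|---|---|
| large-update, kernel function | $(1+2\kappa)n^{3/4}$ | [5] |
| large-update, parameterized kernel | $(1+2\kappa)\sqrt n\log n$ | [6], [7] |
| small-update or wide neighborhood | $(1+2\kappa)\sqrt n$ | [6], [7], [8] |
| Newton steps in a weighted norm | $\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}$ | [9] |
| large-update, under Assumption 2.1 | $(1+2\kappa)^{5/2}\sqrt r\,L^5$ | Theorem 4.5 |

Low rank has long been used to make each iteration cheaper, for example in [11]. The work closest to ours is that of Lee and Sidford [12]. For linear optimization, they used Lewis weights to replace $\sqrt n$ in the iteration bound by the square root of the rank, up to logarithmic factors. When $\kappa=0$ and $\Lambda=0$, such a bound for (1) is to be expected from their barrier and the theory of monotone variational inequalities in [13]. We claim no priority for that case.

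For $\kappa>0$ there is an obstacle. Weights that depend on the iterate add a dense term to the Newton equations. Monotone matrices tolerate positive semidefinite additions, but $P_*(\kappa)$ matrices do not. For instance, the $P_*(\frac14)$ matrix $\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$ becomes singular when $\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$ is added.

We therefore construct a weighted barrier term that is almost decreasing in every $x_i$ and $s_i$. Its gradient can then be placed in the *diagonal* coefficients of the Newton system, where (2) still applies. Adaptive weighting comes from [12], and our kernel function comes from [2]. Our weights modify the $\ell_1$ Lewis weights, and we compute them by the contraction argument of Cohen and Peng [14]. The effective rank is modeled on ridge leverage scores [15]. To our knowledge, the barrier function, the search direction and the resulting bound are new.

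Section 2 states the assumptions and the algorithm. Section 3 studies the barrier function, and Section 4 derives the iteration bound. Section 5 gives examples, and Section 6 concludes.

We write $e$ for the all-one vector and $E$ for the identity matrix. Products, quotients, functions and inequalities of vectors are componentwise. We put $K=\sqrt{1+2\kappa}$. The letter $C$ denotes one sufficiently large absolute constant. The notation $a\lesssim b$ hides an absolute constant independent of $C$, as does $O(\cdot)$ in Lemma 3.3. In complexity bounds, $O(\cdot)$ may depend on $C$ and on the fixed update parameter $\theta$.

## 2. Preliminaries

As in [7], we start from $x^0,s^0>0$ with $s^0=Mx^0+q$ and $x^0s^0=\mu^0e$. The bounds quoted above take $\mu^0=1$.

**Assumption 2.1.** We are given $r\in[1,n]$ and $\Lambda=\operatorname{diag}(\lambda)$, $\lambda\ge0$, such that one of the following holds.

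(A) $\operatorname{rank}(M-\Lambda)\le r$.

(B) $\lambda>0$, the matrix $M-\Lambda$ is $P_*(\kappa)$, and $\sum_j\varsigma_j^2/(1+\varsigma_j^2)\le r$. Here the $\varsigma_j$ are the singular values of $\Lambda^{-1/2}(M-\Lambda)\Lambda^{-1/2}$.

Every $M$ satisfies (A) with $\Lambda=0$ and $r=\max\{1,\operatorname{rank}M\}$. We call the sum in (B) the *effective rank*.

In case (A), let the columns of $A$ be a basis of the range of $M-\Lambda$, and let $H_0=0$. In case (B), let $A=(M-\Lambda)\Lambda^{-1/2}$ and $H_0=E$. Denote the rows of $A$ by $a_i^T$.

**Lemma 2.2.** *(i) For every $\Delta x$ there is a vector $y$ with*

$$(M-\Lambda)\Delta x=Ay,\qquad y^TH_0y\le(1+4\kappa)\sum_i\big(\Delta x_i(M\Delta x)_i\big)^+.$$

*(ii) If $\Omega$ is positive diagonal and $\Omega\Lambda\le E$, then $\operatorname{tr}\big(A^T\Omega A(H_0+A^T\Omega A)^{-1}\big)\le r$.*

**Proof.** Case (A) is immediate. In case (B), take $y=\Lambda^{1/2}\Delta x$ and $t=\Delta x(M\Delta x)$. Applying (2) to $M-\Lambda$ gives $0\le e^Tt-\|y\|^2+4\kappa e^Tt^+$, which proves (i). For (ii), note that $A^T\Omega A\preceq A^T\Lambda^{-1}A$, whose eigenvalues are the $\varsigma_j^2$. The function $X\mapsto\operatorname{tr}X(E+X)^{-1}$ is increasing on positive semidefinite matrices. □

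The next estimate is standard [1].

**Lemma 2.3.** *If $z\bar z$ is a positive multiple of $\Delta x(M\Delta x)$, then*

$$e^T(z\bar z)^+\le\tfrac14\|z+\bar z\|^2,\qquad \|z\|^2+\|\bar z\|^2\le K^2\|z+\bar z\|^2.$$

**Proof.** The first inequality holds termwise. Together with (2), it gives $-2z^T\bar z\le2\kappa\|z+\bar z\|^2$. □

For $x,s>0$, $\mu>0$ and weights $\nu>0$, put

$$w=\frac{xs}{\mu},\qquad c=\frac{\nu^2}{w},\qquad \Psi=e^T(w+c). \tag{3}$$

In terms of the kernel function $\psi(t)=\frac12(t-1/t)^2$, we have $\Psi=2\sum_i\nu_i\big(1+\psi(\sqrt{w_i/\nu_i})\big)$. Section 3 defines $\nu$ as a function of $(x,s,\mu)$ and fixes the parameters $p$ and $\tau$.

A *Newton step* solves system (12) below and moves with the step size (15). The algorithm is shown in Fig. 1.

```
Input: (x0, s0, μ0); an accuracy ε > 0; a fixed θ with 0 < θ < 1.
begin
  x := x0;  s := s0;  μ := μ0/2;
  while Ψ > τ do
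    if e^T c ≤ Ψ/(32p) then μ := exp(1/p) μ
    else take a Newton step;
  while x^T s > ε do
  begin
    μ := (1 − θ) μ;
    while Ψ > τ do take a Newton step;
  end
end
```

**Fig. 1.** The algorithm

**Remark 2.4.** The first loop adapts the uniformly centered starting point to the weights. The second is a large-update scheme, since $\theta$ does not depend on $n$, $r$ or $\kappa$.

## 3. New barrier function and its properties

Set

$$\sigma=(CKp)^{-2},\qquad \tau=(CK)^4p^2r,\qquad \bar\Psi=3n+\frac{2\tau}{1-\theta},$$

where $p\ge6$ is the least integer with $2^p\ge(n\bar\Psi)^2$. Thus $p=O(L)$.

Let $\rho=s+\Lambda x$, $\pi=s/\rho$ and $\bar\pi=1-\pi$. We define $u$, and then $\nu$, by

$$u_i=\frac{(a_i^TH^{-1}a_i)^{1/2}}{\rho_i},\qquad H=\frac{H_0}{\sigma\mu}+\sum_j\omega_ja_ja_j^T,\qquad \omega=\frac{w}{(u+\sigma)\rho^2},\qquad \nu=\frac{\sqrt{1+u^p}}{n}. \tag{4}$$

If $a_i=0$, then $u_i=0$, and the quantities $h_i,\ell_i,m_i$ below are zero. Such indices are omitted from expressions involving $\log u$, $1/h$ or $\Pi$.

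**Lemma 3.1.** *System (4) has a unique solution $u=u(\mu)$. For fixed $x,s$ and $t\ge1$,*

$$u(\mu)\le u(t\mu)\le t\,u(\mu).$$

**Proof.** Write the first equation of (4) as $u=F(u)$. The map $F$ preserves order, and $F(tu)\le\sqrt t\,F(u)$ for $t\ge1$. Hence it contracts the complete metric $\|\log u-\log u'\|_\infty$ by the factor $\frac12$.

Replacing $\mu$ by $t\mu$ replaces $F$ by $\sqrt t\,F$. The latter maps the order interval $[u(\mu),tu(\mu)]$ into itself, so its fixed point lies there. □

Define

$$h_i=\omega_ia_i^TH^{-1}a_i=\frac{w_iu_i^2}{u_i+\sigma},\qquad \Pi_{ij}=\frac{\omega_j(a_i^TH^{-1}a_j)^2}{a_i^TH^{-1}a_i},$$

and the norms $\|z\|_h=\|z/\sqrt h\|$ and $\|z\|_*=\max\{\|z\|_h,\|z/h\|_\infty\}$.

**Lemma 3.2.** *We have $h\le e$, $e^Th\le r$ and $\Pi e\le e$. For $z\ge0$,*

$$\|\Pi^Tz\|_*\le\min\{\|z\|_h,\|z\|_1\}.$$

**Proof.** The bounds $h\le e$ and $\Pi e\le e$ follow from $\sum_j\omega_ja_ja_j^T\preceq H$. Since $\sigma\mu\omega\lambda\le\lambda xs/\rho^2\le e$, Lemma 2.2(ii) gives $e^Th\le r$.

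The Cauchy–Schwarz inequality gives $\Pi_{ij}\le h_j$. Hence $\Pi^Tz\le\|z\|_1h$. Together with $\|\Pi^Tz\|_1\le\|z\|_1$, this proves $\|\Pi^Tz\|_*\le\|z\|_1$.

Finally, $h_i\Pi_{ij}$ is symmetric in $i,j$, so $\sum_ih_i\Pi_{ij}\le h_j$. Therefore

$$(\Pi^Tz)_j^2\le h_j\sum_i\Pi_{ij}z_i^2/h_i.$$

Dividing by $h_j$ and summing gives $\|\Pi^Tz\|_h\le\|z\|_h$. Using $\Pi_{ij}\le h_j$ instead gives $\Pi^Tz\le\|z\|_h\,h$. □

We now describe the gradient of $\Psi$. Put $\gamma=\sigma/(u+\sigma)$ and $\ell=pu^p/(n^2w)$, and let $m$ solve

$$2m=\Pi^T\big(\ell+(1-\gamma)m\big). \tag{5}$$

By the Neumann series, $m$ is unique and nonnegative, and $\|m\|_1\le\|\ell\|_1$. Define

$$\begin{gathered}g=w+\gamma m,\qquad b=c+\bar\pi\ell+\pi(1+\gamma)m,\qquad \bar b=c+\pi\ell+\bar\pi(1+\gamma)m,\\ \beta=g+b,\qquad \bar\beta=g+\bar b.\end{gathered} \tag{6}$$

**Lemma 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\|(d_x,d_s)\|_\infty\le c_0/p$ and $Q=\beta^Td_x^2+\bar\beta^Td_s^2$. Then the value $\Psi'$ at $(x(1+d_x),s(1+d_s),\mu)$ satisfies*

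$$\Psi'\le\Psi+(g-b)^Td_x+(g-\bar b)^Td_s+O(pQ).$$

**Proof.** Primes denote values at the new point. Put $W=\log(w'/w)$, $P=\log(\rho'/\rho)$ and $\bar P=W-P$. Then

$$P=\log(1+\bar\pi d_x+\pi d_s),\qquad \bar P=-\log\Big(\frac{\pi}{1+d_x}+\frac{\bar\pi}{1+d_s}\Big).$$

The linear parts of these vectors are $W_1=d_x+d_s$, $P_1=\bar\pi d_x+\pi d_s$ and $\bar P_1=\pi d_x+\bar\pi d_s$. Taylor's theorem gives

$$\begin{aligned}|W-W_1|+W^2&\lesssim d_x^2+d_s^2,\\ |P-P_1|+P^2&\lesssim\bar\pi d_x^2+\pi d_s^2,\\ |\bar P-\bar P_1|+\bar P^2&\lesssim\pi d_x^2+\bar\pi d_s^2.\end{aligned} \tag{7}$$

When summed with the weights $w+c$, $\ell+\gamma m$ and $m$, respectively, the right sides are at most $Q$.

Next put $V=\log\frac{u'\rho'}{u\rho}$ and $G=\log(\omega/\omega')$. By (4),

$$G=-\bar P+\log\big((1-\gamma)\exp V+\gamma\exp P\big). \tag{8}$$

Fix $i$ and let $z=H^{-1}a_i$. Since $a_i=Hz$, the Cauchy–Schwarz inequality gives, for every $y$,

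$$(a_i^Ty)^2\le\Big(\frac{z^TH_0z}{\sigma\mu}+\sum_j\frac{\omega_j^2}{\omega_j'}(a_j^Tz)^2\Big)\,y^TH'y.$$

It also gives $(a_i^Tz)^2\le(a_i^TH'^{-1}a_i)\,z^TH'z$. Take $y=H'^{-1}a_i$ and note that $\exp(2V_i)=a_i^TH'^{-1}a_i/a_i^TH^{-1}a_i$. The two inequalities become

$$\exp(\pm2V)\le1+\Pi\big(\exp(\pm G)-1\big). \tag{9}$$

By (8) and (9),

$$2\|V\|_\infty\le\|G\|_\infty\le\|\bar P\|_\infty+\|P\|_\infty+\|V\|_\infty.$$

Thus $\|V\|_\infty,\|G\|_\infty\lesssim c_0/p$. Using Jensen's inequality and $t\le\exp t-1\le t+t^2$ for $|t|\le1$, we obtain

$$|2V-\Pi G|\le\Pi G^2,\qquad 0\le G+\bar P-(1-\gamma)V-\gamma P\le(1-\gamma)V^2+\gamma P^2. \tag{10}$$

For small $c_0$, these imply

$$V^2\le0.3\,\Pi G^2,\qquad G^2\le1.5(1-\gamma)V^2+O(\bar P^2+\gamma P^2).$$

Let $k=\ell+(1-\gamma)m$, so that $\Pi^Tk=2m$. Then

$$k^TV^2\le0.6\,m^TG^2\le0.9\,k^TV^2+O(Q).$$

Hence both $k^TV^2$ and $m^TG^2$ are $O(Q)$. The first part of (10) gives $k^TV\le m^TG+O(Q)$. Substituting the second part and cancelling $((1-\gamma)m)^TV$ yields

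$$\ell^TV\le m^T(\gamma P-\bar P)+O(Q).$$

Finally, $w'=w(1+W_1+d_xd_s)$, and

$$\begin{aligned}c'&=(c-\ell/p)\exp(-W)+(\ell/p)\exp\big(p(V-P)-W\big)\\&\le c-cW+\ell(V-P)+O\big(cW^2+p\ell(V^2+P^2)\big).\end{aligned}$$

Summing and using (7), we get

$$\Psi'-\Psi\le(w-c)^TW_1-\ell^TP_1+m^T(\gamma P_1-\bar P_1)+O(pQ).$$

Since $\gamma P_1-\bar P_1=\gamma W_1-(1+\gamma)\bar P_1$, the linear term is the one claimed. □

Coordinates with a very large ratio $c_i/w_i$ must be damped. Let $D>0$ be the unique solution of $e^T(c/D-w)^+=\sigma$, which can be found by sorting. Define $\hat w=\max\{w,c/D\}$ and the proximity measure

$$\delta=\Big(e^Tw+\sum_ic_i^2/\hat w_i\Big)^{1/2}.$$

The indices with $\hat w_i>w_i$ contribute at least $D^2\sigma$ to $\delta^2$. Consequently,

$$\hat w\ge w,\qquad e^T(\hat w-w)=\sigma,\qquad c\le2\delta\hat w/\sqrt\sigma. \tag{11}$$

We use no other property of $\hat w$. The spare factor 2 allows for approximation errors later.

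**Lemma 3.4.** *Suppose that $\tau/2\le\Psi\le\bar\Psi$. Then $u\le2e$, and:*

*(i) $\delta\ge\frac12\sqrt\Psi$ and $e^Tc\lesssim\sqrt r\,\delta$;*

*(ii) $T:=\sum_ig_i(b_i+\bar b_i)/w_i\lesssim\delta^2/(CK)^2$;*

*(iii) $\beta+\bar\beta\lesssim p\delta\hat w/\sqrt\sigma$;*

*(iv) $\gamma\pi\beta\lesssim\bar\beta$, $\ \gamma\bar\pi\bar\beta\lesssim\beta$, and $\beta+\bar\beta\lesssim p(\pi\beta+\bar\pi\bar\beta)$.*

**Proof.** We have $u_i^p\le n^2w_ic_i\le(n\bar\Psi)^2\le2^p$, so $u\le2e$. Hence $wu^2/3\le h\le2w$. Also $\ell\le pc\min\{1,u\}$.

Split $\ell=\ell^1+\ell^2$ with $\ell^1=\ell w/\hat w$. The preceding bounds and (11) give

$$\|\ell^1\|_h\le\sqrt3\,p\delta,\qquad \|\ell^2\|_1\le2p\delta\sqrt\sigma\le p\delta.$$

By (5) and Lemma 3.2, $2\|m\|_*\le\|\ell^1\|_h+\|\ell^2\|_1+\|m\|_*$. Since $\|z\|_1\le\sqrt r\|z\|_h$, we obtain

$$\|m\|_*\le3p\delta,\qquad \|\ell\|_1\le3p\sqrt r\,\delta.$$

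(i) Let $c^0$ agree with $c$ where $u_i<1$ and vanish elsewhere. Then $c\le2\ell/p+c^0$ and $wc^0\le2/n^2$. Indices with $w_i\ge1/n$ contribute at most 2 to $e^Tc^0$. On the remaining indices, $\hat w$ has sum at most 2, so they contribute at most $\sqrt2\,\delta$ by Cauchy–Schwarz. Thus

$$e^Tc\le8\sqrt r\,\delta+2,\qquad \Psi\le\delta^2+8\sqrt r\,\delta+2.$$

As $\Psi\ge\tau/2\ge100r$, this forces $\delta\ge\frac12\sqrt\Psi\ge1$, and (i) follows.

(ii) We have $b+\bar b\le2(\ell^1+m)+2(\ell^2+c^0)$, where $\|\ell^1+m\|_h\lesssim p\delta$ and $\|\ell^2+c^0\|_1\lesssim p\delta$. Moreover $\gamma h/w\le\sigma$, so $g/w\le1+\sigma m/h$. Using $\|m\|_*\le3p\delta$, we get

$$T\lesssim p\sqrt r\,\delta+\sigma p^2\delta^2.$$

Now use $p\sqrt r=\sqrt\tau/(CK)^2\lesssim\delta/(CK)^2$ and $\sigma p^2=(CK)^{-2}$.

(iii) Put $N=w+c+\ell+m$, so that $\beta,\bar\beta\le3N$. The claim follows from (11), $\ell\le pc$ and $m\le3p\delta h\le6p\delta w$.

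(iv) By (6), $\bar\beta\ge\gamma\pi N$ and $\beta\ge\gamma\bar\pi N$. Also $\pi\beta+\bar\pi\bar\beta\ge w+c+m/2\ge N/(p+1)$. □

## 4. Complexity analysis of the algorithm

### 4.1 Growth behavior

**Lemma 4.1.** *(i) Initially $\Psi\le3n$.*

*(ii) The update $\mu:=(1-\theta)\mu$ multiplies $\Psi$ by at most $1/(1-\theta)$.*

*(iii) If $e^Tc\le\Psi/(16p)$, the update $\mu:=\exp(1/p)\mu$ multiplies $\Psi$ by at most $1-1/(4p)$.*

**Proof.** (i) Initially $w=2e$. Then $h\le e$ gives $2u^2\le u+\sigma$, so $u\le e$ and $\Psi\le2n+1/n$.

(ii) The vector $w$ is divided by $1-\theta$. By Lemma 3.1, $u$ does not increase, so neither does $c$.

(iii) The vector $w$ is multiplied by at most $1-1/(2p)$. By Lemma 3.1, $c$ is multiplied by at most $\exp(1+1/p)\le4$. The change in $\Psi$ is therefore at most $-15\Psi/(32p)+3\Psi/(16p)\le-\Psi/(4p)$. □

### 4.2 Decrease behavior and the choice of step size

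With $d_x=\Delta x/x$ and $d_s=\Delta s/s$, the search direction is defined by

$$\Delta s=M\Delta x,\qquad \beta d_x+\bar\beta d_s=f:=\frac{b\bar b-g^2}{\hat w}. \tag{12}$$

This system has a unique solution by Lemma 2.3. For $g=\hat w=w$ and $b=\bar b=e$, it would be the classical Newton system. Put

$$R=\Big(\sum_i\frac{\hat w_if_i^2}{\beta_i\bar\beta_i}\Big)^{1/2}.$$

**Lemma 4.2.** *If $\tau/2\le\Psi\le\bar\Psi$, then $R\ge\delta/2$, and:*

*(i) $(g-b)^Td_x+(g-\bar b)^Td_s\le-R^2/2$;*

*(ii) $\|(d_x,d_s)\|_\infty\lesssim pKR/\sqrt\sigma$;*

*(iii) $\beta^T|d_x|+\bar\beta^T|d_s|\lesssim pKR^2$.*

**Proof.** We have the identity $(g^2-b\bar b)^2=\beta\bar\beta(g-b)(g-\bar b)+g^2(b-\bar b)^2$. Since $g\ge w$, $b,\bar b\ge c$ and $w^2/\hat w\ge2w-\hat w$, it gives

$$R^2\ge\sum_i\frac{g_i^2+b_i\bar b_i}{\hat w_i}-T\ge\delta^2-\sigma-T\ge\frac{\delta^2}4.$$

It follows that

$$|f|\le\frac{\beta\bar\beta}{\hat w},\qquad \sum_i\frac{\beta_i\bar\beta_i}{\hat w_i}\le R^2+2T\le2R^2. \tag{13}$$

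Let $z=\sqrt{w\beta/\bar\beta}\,d_x$ and $\bar z=\sqrt{w\bar\beta/\beta}\,d_s$. Then $z\bar z=\Delta x\Delta s/\mu$ and $\|z+\bar z\|\le R$. By Lemma 2.3,

$$e^T(\Delta x\Delta s)^+\le\mu R^2/4,\qquad \|z\|^2+\|\bar z\|^2\le K^2R^2. \tag{14}$$

(i) Componentwise,

$$(g-b)d_x+(g-\bar b)d_s=\frac{g^2-b\bar b}{\beta\bar\beta}\,f+\frac{g(\bar b-b)}{\sqrt{w\beta\bar\beta}}\,(z-\bar z).$$

The first terms sum to $-R^2$. Since $\beta\bar\beta\ge g(b+\bar b)$, the coefficient vector of $z-\bar z$ has norm at most $\sqrt T$. The second terms therefore sum to at most $\sqrt{2T}KR\lesssim R^2/C$.

(ii) Take $y$ from Lemma 2.2(i), and put $\xi=Ay/\rho=\pi d_s-\bar\pi d_x$. By convexity and Lemma 3.4(iv),

$$w\gamma\xi^2\le w\gamma(\pi d_s^2+\bar\pi d_x^2)\lesssim z^2+\bar z^2.$$

Thus (14) gives

$$y^THy=\frac{y^TH_0y}{\sigma\mu}+\frac1\sigma\sum_iw_i\gamma_i\xi_i^2\lesssim\frac{K^2R^2}{\sigma}.$$

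As $|\xi_i|\le u_i(y^THy)^{1/2}$, we obtain $\|\xi\|_\infty\lesssim KR/\sqrt\sigma$.

Let $\eta=\pi\beta+\bar\pi\bar\beta$. Solving for $d_x,d_s$ in terms of $f,\xi$ gives

$$d_x=\frac{\pi f-\bar\beta\xi}{\eta},\qquad d_s=\frac{\bar\pi f+\beta\xi}{\eta}.$$

Since $\beta\bar\beta/\eta\le\beta+\bar\beta$, (13) and Lemma 3.4(iii) imply $|f|/\eta\lesssim p\delta/\sqrt\sigma$. Lemma 3.4(iv) gives $(\beta+\bar\beta)/\eta\lesssim p$, and (ii) follows.

(iii) Let $t=\beta|d_x|+\bar\beta|d_s|$. By Cauchy–Schwarz, (13) and (14),

$$\sum_i\frac{w_i}{\hat w_i}t_i\le2KR^2.$$

The formulas for $d_x,d_s$ also give $t\le|f|+2(\beta+\bar\beta)|\xi|$. Hence, by (11), (13) and Lemma 3.4(iii),

$$\sum_i\frac{\hat w_i-w_i}{\hat w_i}t_i\lesssim R^2+\sigma\cdot\frac{p\delta}{\sqrt\sigma}\cdot\frac{KR}{\sqrt\sigma}\lesssim pKR^2.$$

Adding the two bounds proves (iii). □

Our default step size is

$$\tilde\alpha=\frac1{C^2K^3p^4R}. \tag{15}$$

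**Lemma 4.3.** *If $\tau/2\le\Psi\le\bar\Psi$, a Newton step preserves strict feasibility and decreases $\Psi$ by at least $\delta/(8C^2K^3p^4)$.*

**Proof.** Lemma 4.2(ii) gives $\tilde\alpha\|(d_x,d_s)\|_\infty\lesssim1/(CKp^2)$. So the new point is positive, and Lemma 3.3 applies to $\tilde\alpha(d_x,d_s)$. By Lemma 4.2(iii), its remainder satisfies

$$pQ\lesssim p\cdot\frac1{CKp^2}\cdot\tilde\alpha pKR^2=\frac{\tilde\alpha R^2}{C}.$$

By Lemma 4.2(i), the decrease is at least $\tilde\alpha R^2/4$. Now use $R\ge\delta/2$. □

The fixed point (4) need not be computed exactly.

**Lemma 4.4.** *Lemma 4.3 remains valid if the step uses approximations of $c,g,b,\bar b$ with componentwise relative error at most $\sigma$. When $\Psi\le\bar\Psi$, such approximations can be obtained with $O(p)$ fixed-point iterations of (4) and (5).*

**Proof.** The vector $\hat w$ built from the approximate $c$ still satisfies (11), so Lemma 3.4 holds. Its estimates (ii)–(iv) involve only sums, products and quotients of nonnegative numbers, and therefore pass to the approximations.

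The proof of Lemma 4.2 also uses $g\ge w$ and $b,\bar b\ge c$. These now hold up to the factor $1-\sigma$, which still gives $R\ge\delta/2$. So Lemma 4.2 holds for the approximations. By its part (iii), the true linear term differs from the approximate one by $\lesssim\sigma pKR^2\le R^2/C^2$. The proof of Lemma 4.3 absorbs this error.

For the second claim, start the iteration of (4) at $e$. The exact $u+\sigma$ has entries in $[\sigma,3]$, so the first iterate is correct within the factor $\sqrt{3/\sigma}$. By contraction, $O(p+\log\frac1\zeta)$ iterations give $u$, $\omega$ and $H$ with relative error $\zeta$, the last in the semidefinite order.

Each $\Pi_{ij}$ then has error $O(\zeta h_j)$, and $c,\ell,\gamma$ have relative error $O(p\zeta)$. Iteration (5) contracts $\|\cdot\|_1$ by $\frac12$. After $O(\log\frac1\zeta)$ iterations from zero, it gives $m$ with error $O((r+p)\zeta p\bar\Psi)$ in this norm. Finally, $\sigma$ and all entries of $w,c$ are at least $2^{-p}$. So $\zeta=2^{-O(p)}$ suffices. □

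### 4.3 Iteration complexity

**Theorem 4.5.** *Let $M$ be a $P_*(\kappa)$ matrix with $\kappa$ given, and let Assumption 2.1 hold. Let $(x^0,s^0)$ be strictly feasible with $x^0s^0=\mu^0e$. Fix $\theta\in(0,1)$, and let $0<\epsilon\le\mu^0$. Then the algorithm returns a strictly feasible pair with $x^Ts\le\epsilon$ after*

$$O\Big((1+2\kappa)^{5/2}\sqrt r\,L^5\log\frac{2n\mu^0}{\epsilon}\Big),\qquad L=\log(2n(1+\kappa)),$$

*Newton steps and updates of $\mu$. The same bound holds when all steps and tests use the approximations of Lemma 4.4.*

**Proof.** With exact or approximate tests, Newton steps occur only when $\Psi\ge\tau/2$, and the loops testing $\Psi$ end with $\Psi\le2\tau$. Increases of $\mu$ occur only under the hypothesis of Lemma 4.1(iii). Lemmas 4.1 and 4.3 therefore maintain $\Psi\le\bar\Psi$.

Consider the first loop. By Lemma 4.1, it increases $\mu$ at most $1+4p\log(3n)$ times, so it keeps $\mu\le(3n)^4\mu^0$. At each of its Newton steps, $e^Tc\ge\Psi/(64p)$. Lemma 3.4(i) then gives $\delta\gtrsim\Psi/(p\sqrt r)$. Each such step removes a fraction $\gtrsim1/(C^2K^3p^5\sqrt r)$ of $\Psi$. Hence this loop takes $O(K^3p^5\sqrt r\log(3n))$ steps.

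In the second loop, $\Psi\le2\tau/(1-\theta)$ after each update. Every Newton step has $\delta\gtrsim\sqrt\tau$. By Lemma 4.3, the number of steps per update is

$$O(K^3p^4\sqrt\tau)=O(K^5p^5\sqrt r).$$

At the end of an outer iteration, $x^Ts\le\mu\Psi\le2\mu\tau$. The algorithm therefore stops once $2\mu\tau\le\epsilon$.

If $\tau<6n$, the second loop starts with $\mu\tau\le2(3n)^5\mu^0$. Otherwise the first loop is empty, and Lemma 4.1 shows that no Newton step occurs before $\mu\tau\le3n\mu^0$. Reaching that value takes $O(p)$ updates. In both cases, $O(\log(2n\mu^0/\epsilon))$ further updates suffice. Since $p=O(L)$, the theorem follows. □

Each Newton step solves one system (12) and, for the weights, inverts $O(L)$ matrices of the size of $H$. In case (A), these have order at most $r$. If a rank factorization of $M-\Lambda$ is given, Woodbury's formula then brings the cost of a step to $O(nr^2L)$ real operations, including square roots.

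## 5. Examples

We evaluate the bound on three families, assuming a central starting point in each. No numerical experiments are reported.

**Problem 5.1.** Let $G$ be a $P_*(\kappa)$ matrix of order $r$. Let $U\in R^{r\times n}$ have one nonzero entry in each column, and put $M=\Lambda+U^TGU$ with $\Lambda\ge0$ diagonal.

Write $y=Ux$. The products $x_i(Mx)_i$ belonging to row $j$ of $U$ sum to at least $y_j(Gy)_j$. The left side of (2) does not decrease when a product is increased or split into summands. Hence $M$ is $P_*(\kappa)$, and (A) holds.

For the nonmonotone test matrix $G=\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$ used in [7], our bound is $O(\log^5n\log\frac n\epsilon)$. The bound of [7] is $O(\sqrt n\log n\log\frac n\epsilon)$.

**Problem 5.2.** Consider a convex quadratic program in nonnegative variables, with inequality constraint matrix $B$ and Hessian $D+VV^T$, where $D\ge0$ is diagonal. Its optimality conditions form an LCP with

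$$M=\begin{pmatrix}D+VV^T&-B^T\\B&0\end{pmatrix}.$$

Here $\kappa=0$. With $\Lambda=\operatorname{diag}(D,0)$, the rank in (A) is at most $\operatorname{rank}V+2\operatorname{rank}B$.

**Problem 5.3.** Let $M=E+G$ with $G_{ij}=\min\{i,j\}/n$. The matrix $G$ is positive definite, with eigenvalues

$$\Big(4n\sin^2\frac{(2j-1)\pi}{4n+2}\Big)^{-1}=O(n/j^2),\qquad j=1,\dots,n.$$

Although $G$ has full rank, (B) holds with $\kappa=0$, $\Lambda=E$ and $r=O(\sqrt n)$. The bound becomes $O(n^{1/4}\log^5n\log\frac n\epsilon)$.

## 6. Concluding remarks

Under Assumption 2.1, with $\kappa$ and a central starting point given, the factor $\sqrt n$ in the iteration bound of [7] can be replaced by $\sqrt r$. The price is a higher power of $1+2\kappa$ and of the logarithm. The result is below every earlier bound in Table 1 when $(1+\kappa)^4L^{10}r=o(n)$. For fixed $\kappa$ and $r$, it is polylogarithmic in $n$.

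We do not know whether the exponent $5/2$ can be reduced to 1, or to $1/2$, while keeping the factor $\sqrt r$. It would also be useful to allow a block-diagonal $\Lambda$.
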